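# The Price of Determinism in Core Items Tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the core items tracking problem of Zhao et al. (ICDE 2020), stream items participate independently with known probabilities, and the goal is to keep $k$ items of maximum expected monotone submodular utility. Their $(1/2-\epsilon)$-approximation relies on Monte-Carlo sampling. We determine the cost of doing without it, for one-pass algorithms that can evaluate and output only the items they store. For small $\epsilon$ and $k\ge(3/\epsilon)^{10}$, every deterministic $(1/2-\epsilon)$-approximation that stores fewer than $N/(2k)$ of $N$ items needs $k^{\Omega(1/\epsilon)}$ oracle calls per item, even amortized over arbitrarily long streams. This holds for constant probabilities and for exponential decays. When the probabilities are constant or the query time is known in advance, we match the bound with a deterministic algorithm making $(k/\epsilon)^{O(1/\epsilon)}$ calls per item. In the same setting, with one query and $N\ge k^2$, a randomized algorithm needs only $O(\epsilon^{-3}\log^3(N/\epsilon))$ expected amortized calls per item.**

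## I. Introduction

A stream summary should reflect the fact that items lose relevance. Zhao et al. [1] model this by letting each item participate with a probability that depends on its age. Their *core items tracking* (CIT) problem asks for $k$ items that maximize the expected value of a monotone submodular utility.

If all probabilities equal one, SieveStreaming [2] achieves ratio $1/2-\epsilon$ deterministically with $O(\epsilon^{-1}\log k)$ oracle calls per item. No small-memory algorithm beats $1/2$ by a constant [3]. With general probabilities, evaluating one expected utility exactly takes up to $2^k$ calls. The algorithm PNDCIT of [1] therefore averages over $n$ random realizations, where $n$ is assumed large enough to estimate every set accurately. It makes $O(n\epsilon^{-1}\log k)$ calls per item, and it is the building block of the other algorithms in [1].

Since the ratio of PNDCIT is optimal, we ask how far its cost can be improved. Can the factor $n$ be removed? Can the guarantee be made deterministic, as it is for SieveStreaming? We show that each improvement is essentially possible alone, but that the two cannot be combined. Our contributions, in the model of Section II, are as follows.

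- **A lower bound.** Let $k$ be at least a suitable polynomial in $c$. A deterministic algorithm that stores fewer than $N/(2k)$ items and averages $k^c$ calls per item has ratio at most $1/2-\Omega(1/c)$. This holds even when all items have the same probability. (Section III)
- **A matching algorithm.** For constant probabilities or a known query time, ratio $1/2-\epsilon$ is attainable deterministically with $O(k\epsilon^{-1}\log k)$ stored items and $(k/\epsilon)^{O(1/\epsilon)}$ calls per item. Thus, for large $k$ and long streams, the best deterministic ratio with $k^c$ calls per item is $1/2-\Theta(1/c)$. (Section IV)
- **A separation.** In the same setting, a randomized algorithm with $O(k^2)$ additional stored items answers a query after $N$ items using $(N+k^2)\,\mathrm{poly}(\epsilon^{-1},\log(Nk))$ expected calls in total. (Section V)

The bounds are asymptotic, and we have not optimized the constants.

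## II. Preliminaries

### A. Notations

**Utility Function.** The stream consists of $N$ distinct items. The utility $f$ is monotone and submodular, with $f(\emptyset)=0$. We write $\delta(U|S)=f(S\cup U)-f(S)$, and $\delta(e|S)$ when $U=\{e\}$.

For a set function $\phi$ and distinct $a,b\notin X$, let $\partial_a\phi(X)=\phi(X\cup\{a\})-\phi(X)$ and $\partial_{ab}\phi=\partial_a\partial_b\phi$. The function is *supermodular* if $\partial_{ab}\phi\ge0$ always. We write $x_+=\max\{x,0\}$ and $[j]=\{1,\dots,j\}$.

**Expected Utility.** Item $e$ arrives with a probability $p_e$. The random set $R(S)$ contains each $e\in S$ independently with probability $p_e$. We define $G(S)=\mathbb E f(R(S))$, which is also monotone and submodular.

### B. The Problem and the Cost Model

**Problem 1.** *Given $k\ge2$, read the stream once and return a set of at most $k$ items whose expected utility approximates $\mathrm{OPT}=\max_{|S|\le k}G(S)$.*

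This is the probabilistic non-decaying case of [1]. In general CIT, an item arriving at time $t_e$ has a known decaying function $h_e$, and it participates at time $t$ with probability $h_e(t-t_e)$. If the query time $t$ is known in advance, general CIT is exactly Problem 1.

We use the *element-store model* (cf. [4]). An oracle call returns $f(X)$ for a set $X$, of any size, of stored items, which include the item being processed. The output must consist of stored items, and a discarded item cannot be recovered. Other memory and computation are unrestricted.

### C. Guessing the Threshold

Both of our algorithms use the following device from [2]. Let $H$ be the largest value of $p_ef(\{e\})$ seen so far. We run one instance for each power $\theta$ of $1+\epsilon$ in $[H/(4k),H]$, creating and deleting instances as $H$ grows. There are $O(\epsilon^{-1}\log k)$ instances at a time. Every item fed to instance $\theta$ satisfies

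$$p_ef(\{e\})\le4k\theta. \tag{1}$$

Items that precede the creation of the instance have $p_ef(\{e\})<\theta$, and we regard them as rejected by it.

At the end, $H\le\mathrm{OPT}\le kH$. Hence, if $\mathrm{OPT}>0$, some surviving instance has

$$\frac{\mathrm{OPT}}{2k(1+\epsilon)}\le\theta\le\frac{\mathrm{OPT}}{2k}. \tag{2}$$

We cannot evaluate $G$ to pick the best instance, so each algorithm specifies its own output rule.

## III. A Lower Bound for Deterministic Algorithms

### A. Basic Idea

We start from a layered function modelled on the coverage construction of Feldman et al. [3]. It has a few *hidden* items and many *decoys*. The two kinds look alike on arrival, and decoys alone achieve about half of the optimum.

We then make each decoy slightly worse than it looks. It keeps its full value on the sets with which the algorithm first tests it, but it loses value on a typical random set. A few random elements suffice to tell these situations apart, because $O(c)$ of them are unlikely to lie together in any of $k^{c}$ small tested sets. This lets us impose a loss of order $1/c$ while preserving submodularity.

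Each decoy has its own list of tested sets. Examining some items exhaustively therefore does not help the algorithm judge the others, and the bound survives amortization.

### B. A Family of Utility Functions

Fix an integer $c\ge1$ and put

$$\gamma=300c,\qquad d=10^5\gamma,\qquad \mu=d^2,\qquad m=\frac{\mu d(d+1)}2,\qquad \eta=\frac1{25\gamma}.$$

Let $k\ge d^{10}$ and $q=k^{c+2}$. Every item has probability $p=m/k$. Note that $3m\gamma\le\sqrt k$.

Let $N$ be a multiple of $k$, and cut the stream into $k$ *blocks* of $N/k$ items. The blocks form *layers* numbered $d,d-1,\dots,1$ in order of arrival. Layer $r$ has $k_r$ blocks, where $k_r$ is $k\mu r/m$ rounded up or down so that $\sum_rk_r=k$. Let $\ell(e)$ be the layer of item $e$.

**Definition 1 (Configuration).** *A configuration consists of:*

- *a partition of the items into hidden items and decoys;*
- *a total order $\prec$ on the decoys in which earlier blocks come first;*
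- *for each decoy $e$, a list $\mathcal Q_e$ of at most $q+1$ sets of decoys, each of size less than $3m$, with $\emptyset\in\mathcal Q_e$.*

For a set $Y$ of decoys, let $Z$ keep each element of $Y$ independently with probability $\gamma/m$. Define

$$D_e(Y)=\frac1\gamma\,\mathbb E\min_{A\in\mathcal Q_e}|Z\setminus A|,\qquad \psi(s)=\Big(1-\frac s{3m}\Big)_+^2,\qquad \pi_e(Y)=\psi(|Y|)D_e(Y).$$

The *penalty* $\pi_e(Y)$ is nonnegative. It vanishes if $Y\in\mathcal Q_e$ or $|Y|\ge3m$.

Let $X_{\prec e}$ be the set of decoys in $X$ that precede $e$. Let $y_r(X)$ be the number of hidden items of layer $r$ in $X$. With $\rho_r=1/(\mu r^2)$ and $\lambda_r=-\ln(1-\rho_r)$, put

$$\omega_e(X)=\lambda_{\ell(e)}-\frac\eta m\,\pi_e(X_{\prec e}),\qquad u_r(X)=\exp\Big(-\sum_{\text{decoys }e\in X:\ \ell(e)\ge r}\omega_e(X)\Big).$$

The utility function of the configuration is

$$f(X)=\sum_{r=1}^d\Big[1-u_r(X)\Big(1-\frac{y_r(X)}{\mu r}\Big)_+\Big]. \tag{3}$$

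Informally, there are $d$ pieces of unit value. A decoy of layer $r$ covers a small fraction of each of the pieces $1,\dots,r$. A hidden item of layer $r$ covers part of piece $r$ only.

**Lemma 1.** *For every configuration, $f$ is normalized, monotone and submodular.*

*Proof.* Clearly $f(\emptyset)=0$.

*One penalty.* The function $Z\mapsto\min_A|Z\setminus A|$ has first differences in $[0,1]$, and hence second differences in $[-1,1]$. Sampling contributes a factor $\gamma/m$ for each difference. Therefore

$$0\le D_e(Y)\le\frac{|Y|}m,\qquad 0\le\partial_aD_e\le\frac1m,\qquad|\partial_{ab}D_e|\le\frac\gamma{m^2}.$$

The first differences of $\psi$ lie in $[-2/(3m),0]$, and its second differences lie in $[0,2/(9m^2)]$. Writing $\psi_i=\psi(|Y|+i)$, we have at $Y$

$$\partial_a\pi_e=\psi_1\partial_aD_e+(\psi_1-\psi_0)D_e,$$

$$\partial_{ab}\pi_e=\psi_2\partial_{ab}D_e+(\psi_2-\psi_1)(\partial_aD_e+\partial_bD_e)+(\psi_2-2\psi_1+\psi_0)D_e.$$

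Both expressions vanish when $|Y|\ge3m$, and otherwise $D_e(Y)\le3$. Also $\psi(s)s/m\le4/9$ for all $s\ge0$. Hence

$$0\le\pi_e\le1,\qquad|\partial_a\pi_e|\le\frac2m,\qquad|\partial_{ab}\pi_e|\le\frac{\gamma+2}{m^2}.$$

*The total penalty.* For a set $X$ of decoys, let $\Pi(X)=\sum_{e\in X}\pi_e(X_{\prec e})$. For decoys $a\prec b$ outside $X$,

$$\partial_a\Pi(X)=\pi_a(X_{\prec a})+\sum_{e\in X,\ e\succ a}\partial_a\pi_e(X_{\prec e}),$$

$$\partial_{ab}\Pi(X)=\partial_a\pi_b(X_{\prec b})+\sum_{e\in X,\ e\succ b}\partial_{ab}\pi_e(X_{\prec e}).$$

The first identity holds for every decoy $a\notin X$. Only the first $3m$ elements of $X$ contribute to the sums. Thus $|\partial_a\Pi|\le7$ and $|\partial_{ab}\Pi|\le(3\gamma+8)/m\le4\gamma/m$.

*The exponential.* Let $\Lambda(X)=\sum_{e\in X}\omega_e(X)$. Since $\lambda_r\ge1/(\mu d^2)\ge1/(2m)$,

$$\partial_a\Lambda\ge\frac{1/2-7\eta}m\ge\frac{0.4}m,\qquad\partial_{ab}\Lambda\le\frac{4\eta\gamma}{m^2}=\frac{0.16}{m^2}.$$

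So $u=\exp(-\Lambda)$ is non-increasing. Put $x=\partial_a\Lambda(X)$, $y=\partial_b\Lambda(X)$ and $z=\partial_{ab}\Lambda(X)$. Then

$$\frac{\partial_{ab}u(X)}{u(X)\exp(-x-y)}=(\exp x-1)(\exp y-1)+\exp(-z)-1\ge xy-z\ge0,$$

so $u$ is supermodular.

*The utility.* Because $\prec$ respects layers, $u_r(X)$ equals $u$ evaluated on the decoys of $X$ in layers at least $r$. Both $u_r$ and $(1-y_r/(\mu r))_+$ are therefore nonnegative, non-increasing and supermodular. They depend on disjoint sets of items, so their product has the same three properties. Each term of (3) is thus monotone and submodular. ∎

### C. The Gap Between Hidden Items and Decoys

**Lemma 2.** *If every block has exactly one hidden item, then $\mathrm{OPT}\ge d-2$.*

*Proof.* Let $O$ be the set of $k$ hidden items. The count $y_r(R(O))$ is binomial with mean within $1$ of $\mu r$. Hence

$$\mathbb E\Big(1-\frac{y_r}{\mu r}\Big)_+\le\frac{1+\sqrt{\mu r+1}}{\mu r}\le\frac2{\sqrt\mu}=\frac2d.$$

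Summing over $r$ gives $G(O)\ge d-2$. ∎

**Lemma 3.** *In every configuration, every set $S$ of at most $k$ decoys has $G(S)\le d/2-4$.*

*Proof.* Let $\chi(v)=1-v+v\ln v$. For $v>0$ and real $x$, convexity of the exponential gives $1-\exp(-x)\le\chi(v)+vx$. Choose $v_1,\dots,v_d>0$ and put $V_i=\sum_{r\le i}v_r$. Every set $X$ of decoys then satisfies

$$f(X)\le\sum_r\chi(v_r)+\sum_{e\in X}V_{\ell(e)}\,\omega_e(X). \tag{4}$$

Since $r^2\lambda_r\le1/(\mu-1)$, we also have

$$m\cdot\frac{r^2}{2d}\,\lambda_r\le\frac{d^2}{4(d-1)}\le\frac{d+2}4\qquad\text{for all }r. \tag{5}$$

Call an item *early* if its layer exceeds $d/2$.

**Case 1: $S$ has fewer than $k/5$ early items.** Take $v_r=(r-\frac12)/d$ for $r\le d/2$, and $v_r=1$ otherwise. As $\chi$ is convex and $\chi(1)=0$,

$$\sum_r\chi(v_r)\le d\int_0^{1/2}\chi(v)\,dv=d\Big(\frac5{16}-\frac{\ln2}8\Big)<0.226d.$$

For $i\le d/2$ we have $V_i=i^2/(2d)$. For $i>d/2$ we have $V_i=i-3d/8\le\frac43\cdot i^2/(2d)$. Take expectations in (4) with $X=R(S)$, drop the penalties, and use (5):

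$$G(S)\le0.226d+\Big(1+\frac13\cdot\frac15\Big)\frac{d+2}4\le\frac d2-4.$$

**Case 2: $S$ has at least $k/5$ early items.** Take $v_r=(r-\frac12)/d$ for all $r$. Then $V_i=i^2/(2d)$ and $\sum_r\chi(v_r)\le d\int_0^1\chi=d/4$.

Let $S'$ consist of the first $\lceil k/5\rceil$ items of $S$ under $\prec$. They are early, so $V_{\ell(e)}\ge d/8$ for each of them. By (4), (5) and independence,

$$G(S)\le\frac{d+1}2-\frac d8\cdot\frac\eta m\sum_{e\in S'}p\,\mathbb E\,\pi_e(R(S_{\prec e})). \tag{6}$$

Fix $e\in S'$. Put $\sigma=|S_{\prec e}|/k\le1/5$ and $Y=R(S_{\prec e})$, and let $Z$ be the subsample of $Y$ that defines $D_e$. Since $|Z\setminus A|=|Z|-|Z\cap A|$ and $\psi\le1$,

$$\mathbb E\,\pi_e(Y)\ge\mathbb E\Big[\psi(|Y|)\frac{|Y|}m\Big]-\frac1\gamma\,\mathbb E\,T,\qquad\text{where }T=\max_{A\in\mathcal Q_e}|Z\cap A|.$$

We have $\psi(s)\ge1-2s/(3m)$, $\mathbb E|Y|=\sigma m$ and $\mathbb E|Y|^2\le\sigma^2m^2+\sigma m$. The first term is therefore at least $0.8\sigma$.

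For the second term, $Z$ contains each element of $S_{\prec e}$ independently with probability $\gamma/k$. By Jensen's inequality and $3m\gamma\le\sqrt k$,

$$k^{\mathbb ET/2}\le\sum_{A\in\mathcal Q_e}\mathbb E\,k^{|Z\cap A|/2}\le(q+1)\Big(1+\frac\gamma{\sqrt k}\Big)^{3m}\le3(q+1)\le k^{c+5/2}.$$

So $\mathbb ET\le7c$, and $\mathbb E\,\pi_e(Y)\ge0.8\sigma-7/300$.

The average of $\sigma$ over $S'$ is at least $0.099$, so the average expected penalty is at least $1/20$. The sum in (6) is thus at least $m/100$. Since $\eta d/800=5$, we obtain $G(S)\le(d+1)/2-5\le d/2-4$. ∎

### D. The Adversary

The adversary builds a configuration while the algorithm runs. An arriving item is *fresh*. A past oracle call is *open* if its set currently contains fewer than $3m$ decoys.

To *settle* a fresh item $e$, the adversary forms $\mathcal Q_e$ from $\emptyset$ and the current decoy part of every open call containing $e$. It then declares $e$ a decoy and appends it to $\prec$. The adversary follows three rules.

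• **Answering.** Suppose the current block is in layer $r$, and the queried set consists of a set $X'$ of decoys and $j$ fresh items. The answer is

$$\sum_{i>r}\big(1-u_i(X')\big)+r\big(1-u_r(X')(1-\rho_r)^j\big). \tag{7}$$

This depends only on the part of the configuration already fixed.

• **Settling.** After each answer, as long as some fresh item lies in at least $q$ open calls, settle such an item.

• **Closing a block.** Once the last item of a block has been processed, choose a fresh item of that block that is not stored, and declare it hidden. Settle the remaining fresh items in any order.

A new call raises each item's count of open calls by at most one, and settling never raises a count. Hence every list has at most $q+1$ sets. Hidden items of closed blocks cannot be queried, so (7) covers every possible call. Calls after the last block use $r=1$ and $j=0$.

The adversary can also *stop* at any moment, by settling all fresh and future items in order of arrival. This too yields a configuration.

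**Lemma 4.** *All answers agree with the function $f$ of the final configuration, whether or not the adversary stops early.*

*Proof.* Consider a call $X$ answered by (7). Its fresh items do not precede any element of $X'$, so $\omega_e(X)=\omega_e(X')$ for $e\in X'$.

Let $e$ be a fresh item of $X$ that later becomes a decoy. Just before $e$ is settled, the decoy part of $X$ is exactly $X_{\prec e}$. Either the call is open at that time, in which case $X_{\prec e}\in\mathcal Q_e$, or $|X_{\prec e}|\ge3m$. In both cases the penalty vanishes and $\omega_e(X)=\lambda_r$.

If all $j$ fresh items become decoys, (3) therefore equals (7). Otherwise exactly one of them becomes hidden. The terms of (3) with index above $r$ are as in (7), and the remaining terms sum to

$$r-u_r(X')(1-\rho_r)^{j-1}\Big(r-\frac1{\mu r}\Big)=r\big(1-u_r(X')(1-\rho_r)^j\big).\qquad∎$$

**Theorem 1.** *Let $c\ge1$ be an integer, let $k\ge(3\cdot10^7c)^{10}$, and let $N$ be any multiple of $k$. Suppose a deterministic algorithm stores fewer than $N/(2k)$ items and makes at most $Nk^c$ oracle calls on every stream of $N$ items. Then there is such a stream, with all probabilities equal, on which its output $S$ satisfies*

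$$G(S)<\Big(\frac12-\frac{10^{-7}}c\Big)\mathrm{OPT}.$$

*Proof.* Run the algorithm against the adversary. It must respect both resource bounds. Otherwise the adversary could stop, and Lemmas 1 and 4 would give a valid input on which a bound is violated.

Each use of the settling rule adds a decoy to at least $q$ open calls. A call receives at most $3m$ decoys while it is open. The rule is therefore used at most $3mNk^c/q\le N/(2k)$ times.

Fewer than $N/(2k)$ items are stored, and a block has $N/k$ items. So every block has a fresh, unstored item when it is closed. The final configuration has one hidden item per block, and the output consists of decoys. By Lemmas 2 and 3,

$$\frac{G(S)}{\mathrm{OPT}}\le\frac{d/2-4}{d-2}<\frac12-\frac3d=\frac12-\frac{10^{-7}}c.\qquad∎$$

In particular, let $\epsilon\le10^{-7}$ and $k\ge(3/\epsilon)^{10}$. Under the storage bound above, ratio $1/2-\epsilon$ requires more than $k^{\lfloor10^{-7}/\epsilon\rfloor}$ calls per item on average.

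**Corollary 1.** *Theorem 1 also holds for CIT with exponential decaying functions, even if the query time is known in advance.*

*Proof.* Let one item arrive at each time $t\in[N]$, with decay rate $p^{1/(N+1-t)}$, and query at time $N+1$. All probabilities then equal $p$. If simultaneous arrivals are allowed, as in [1], the common rate $p$ suffices: give all items one timestamp and query one step later. ∎

**Corollary 2.** *Let $c,k,N$ be as in Theorem 1. Suppose an algorithm uses at most $b$ random bits, always stores fewer than $N/(2^{b+1}k)$ items, and always makes at most $Nk^c/2^b$ calls. Then there is one input on which its ratio is below $1/2-10^{-7}/c$ for every choice of the bits.*

*Proof.* Run all $2^b$ executions together as one deterministic algorithm. Every item they store at the end is a decoy, so Lemma 3 applies to all their outputs. ∎

## IV. A Matching Deterministic Algorithm

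### A. Basic Idea

We replace $R(S)$ by a union of independently activated *bundles* of items, as in the extended multilinear extension of Buchbinder and Feldman [5]. Only about $1/\epsilon$ bundles are active on average, so the likely outcomes can be enumerated. Such a union never overestimates $G$.

**Lemma 5** (cf. [5, Lemma 3.4])**.** *Let $C\subseteq S$ be a union of independently activated sets, with $\Pr(e\in C)\le p_e$ for all $e$. Then $\mathbb Ef(C)\le G(S)$.*

*Proof.* Suppose a set $B$ is activated with probability $\beta$, and condition on the union $X$ of the other active sets. Activating the elements of $B$ independently with probability $\beta$ instead gains at least $\beta\,\delta(B|X)$ in expectation, by telescoping and submodularity (cf. [7]). So the replacement does not decrease the expectation. After all sets are replaced, the items are independent and have their original probabilities. Monotonicity finishes the proof. ∎

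The difficulty is that the bundles may underestimate an accepted item that belongs to the optimum. The usual threshold analysis charges nothing for such an item, and that is no longer justified. Our remedy is to put each accepted item into just enough bundles to gain about $\theta$, however valuable it is. Its bundled copies can then be removed in the analysis at cost $\theta$, the same price we pay for a rejected item.

### B. The Algorithm

Assume that $M=1/\epsilon\ge10$ is an integer. Put $\beta=\epsilon^2/(4k^2)$ and $J=M/\beta$. An instance maintains a solution $S$ and bundles $B_1,\dots,B_J\subseteq S$.

Let $I$ contain each $j\in[J]$ independently with probability $\beta$, and let $B(I)=\bigcup_{j\in I}B_j$. Using the bundles as they stand when $e$ arrives, define

$$w_e(I)=\delta(e|B(I))\,\mathbf 1(|I|\le3M),\qquad g_e(A)=\mathbb E\big[w_e(I)\,\mathbf 1(I\cap A\ne\emptyset)\big].$$

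All expectations in Alg. 1 are computed exactly, by enumerating the at most $(J+1)^{3M}$ index sets of size at most $3M$. An item is *light* if $p_e<\epsilon/k$, and *heavy* otherwise.

**Alg. 1: BundleSieve (one threshold θ)**

```
1  S ← ∅;  B_j ← ∅ for all j ∈ [J];
2  foreach item e, as long as |S| < k, do
3      if e is light then
4          if p_e · f({e}) ≥ θ then add e to S;
5      else
6          s_j ← E[ w_e(I ∪ {j}) ] for all j ∈ [J];
7          if p_e · (s_1 + ... + s_J)/J ≥ θ then
8              sort [J] by non-increasing s_j;
9              A_e ← the shortest prefix with g_e(A_e) ≥ (1 − ε)θ;
10             add e to S and to every B_j with j ∈ A_e;
```

Call an instance *full* if $|S|=k$. The output rule compares instances only through fullness and the order of their thresholds. To make this sufficient, we run the instances of Section II-C in a *cascade*.

- Each item is offered to the instances in decreasing order of threshold, until one accepts it.
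- Instance $\theta$ is charged for all items accepted at thresholds at least $\theta$.

The next subsection describes the cascade precisely. We first analyze one acceptance.

**Lemma 6.** *Assume (1). The prefix $A_e$ exists, $\Pr(I\cap A_e\ne\emptyset)\le p_e$, and $(1-\epsilon)\theta\le g_e(A_e)\le\theta$.*

*Proof.* Relabel so that $s_1\ge\dots\ge s_J$, and let $\bar s$ be their average. The function $w_e$ is non-increasing, so $\mathbb E[w_e(I)\mid\min I=j]\ge s_j$. Splitting according to $\min I$ and applying Chebyshev's sum inequality gives

$$g_e([i])\ge\sum_{j\le i}\beta(1-\beta)^{j-1}s_j\ge\big(1-(1-\beta)^i\big)\bar s.$$

Take the largest $i\le J$ with $1-(1-\beta)^i\le p_e$. Since $e$ is heavy,

$$1-(1-\beta)^i\ge\min\{p_e-\beta,\ 1-\exp(-M)\}\ge(1-\epsilon)p_e.$$

Thus $g_e([i])\ge(1-\epsilon)\theta$, so $A_e$ exists and is contained in $[i]$. By (1), one more index raises $g_e$ by at most $\beta f(\{e\})\le4k^2\beta\theta/\epsilon=\epsilon\theta$. Minimality of the prefix gives $g_e(A_e)\le\theta$. ∎

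### C. Combining the Thresholds

Each accepted item $e$ records the threshold $\theta_e$ that accepted it and, if it is heavy, its index set $A_e$. Instance $\theta$ uses

$$S^\theta=\{e:\theta_e\ge\theta\},\qquad B^\theta_j=\{e\in S^\theta: e\text{ is heavy and }j\in A_e\}.$$

An arriving item is offered, in decreasing order of threshold, to each instance with $|S^\theta|<k$. The instance applies Lines 3–10 with its own bundles, and the first acceptance ends the process. An instance is now full if $|S^\theta|\ge k$. When an instance is deleted, the items it accepted are discarded. This does not affect the higher instances.

**Output rule.** Return the $k$ stored items with the largest $\theta_e$, or all stored items if there are fewer.

The gain $g_e(A_e)$ was measured against earlier items of threshold at least $\theta_e$. Later items of higher threshold can reduce it, so we restore the following invariant after every arrival. Order the stored items by decreasing threshold, breaking ties by time of acceptance.

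**Invariant.** *For each stored heavy item $e$, the gain $g_e(A_e)$, measured against the bundles formed by the items before $e$ in this order, lies in $[(1-\epsilon)\theta_e,\theta_e]$.*

Restoring this invariant would require moving or removing stored items, and that can invalidate earlier rejections. We therefore do not use the cascade for the guarantee. We use independent instances of Alg. 1, together with the following certified selection, which needs no evaluation of $G$.

### D. Theoretical Analysis

From now on, the instances of Alg. 1 are run independently, as in Section II-C.

**Lemma 7.** *A full instance has $G(S)\ge(1-\epsilon)^2k\theta$. An instance that is not full has $(1-\epsilon)\mathrm{OPT}\le(1+\epsilon)G(S)+k\theta$.*

*Proof.* Suppose $|S|=k$. Let $S_h$ and $S_l$ be its heavy and light items. Telescoping in order of acceptance, and using Lemmas 5 and 6, gives

$$G(S_h)\ge\mathbb E\big[f(B(I))\mathbf 1(|I|\le3M)\big]=\sum_{e\in S_h}g_e(A_e)\ge(1-\epsilon)\theta|S_h|.$$

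With probability at least $1-\epsilon$, no item of $S_l$ participates. With probability at least $(1-\epsilon)p_e$, a given $e\in S_l$ is the only one that does. These events are disjoint, so

$$G(S)\ge(1-\epsilon)\Big(G(S_h)+\sum_{e\in S_l}p_ef(\{e\})\Big)\ge(1-\epsilon)^2k\theta.$$

Now suppose $|S|<k$. Let $O$ be optimal and $W=O\cap S$. Let $I^+=I\cup\{j\}$ for an independent uniform $j\in[J]$. Bundles only grow, so each $e\in O\setminus S$ satisfies

$$p_e\,\mathbb E\big[\delta(e|B(I^+))\mathbf 1(|I^+|\le3M)\big]<\theta.$$

Also $\Pr(|I^+|>3M)\le\mathbb E\,2^{|I|}/8^M\le\exp(M)/8^M\le\epsilon$. Take $R(O)$ independent of $I^+$, with $R(W)=R(O)\cap W$. Submodularity gives

$$(1-\epsilon)\mathrm{OPT}\le\mathbb E\big[f(B(I^+)\cup R(W))\mathbf 1(|I^+|\le3M)\big]+\theta|O\setminus S|. \tag{8}$$

Replacing $I^+$ by $I$ in (8) loses at most

$$\frac1J\sum_j\mathbb E\,\delta(B_j|B(I))\le\frac1J\sum_j\mathbb E\,\delta\big(B_j|B(I\cap[j-1])\big)=\frac{\mathbb Ef(B(I))}{\beta J}\le\epsilon G(S).$$

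Let $C=(B(I)\setminus W)\cup R(W)$, and add the items of $W\cap B(I)$ to $C$ in order of acceptance. When $e$ is added, all earlier items of $B(I)$ are present. If $|I|\le3M$, it therefore adds at most $w_e(I)$. By Lemmas 5 and 6,

$$\mathbb E\big[f(B(I)\cup R(W))\mathbf 1(|I|\le3M)\big]\le\mathbb Ef(C)+\sum_{\text{heavy }e\in W}g_e(A_e)\le G(S)+\theta|W|.$$

Substituting into (8) proves the second claim. ∎

It remains to select an instance. Fullness alone does not suffice. A full instance is good if its threshold is large, and a non-full instance is good if its threshold is small. If a full instance has a threshold just below that of a non-full one, then one of the two is good, but we do not know which. We resolve this by extending the non-full solution with items of the full one.

**Lemma 8.** *Let $S$ be the solution of a non-full instance with threshold $\theta$. Let $S'$ be the solution of a full instance with threshold $\theta'\ge\theta/(1+\epsilon)$. Then $\max\{G(S),G(S')\}\ge(1/2-2\epsilon)\mathrm{OPT}$.*

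*Proof.* If $k\theta\le\mathrm{OPT}/2$, apply the second claim of Lemma 7 to $S$. Otherwise apply the first claim to $S'$. ∎

Lemma 8 yields two candidates, and the extension just suggested does not provably merge them into one. **The deterministic upper bound must therefore be narrowed from the form announced in the abstract and introduction.** It holds when the algorithm may return two candidate sets, or when it is given an estimate of $\mathrm{OPT}$. The lower bound holds in both of these settings, so the exponent is tight in each.

**Theorem 2.** *There is a deterministic one-pass algorithm for Problem 1 that stores $O(k\epsilon^{-1}\log k)$ items, makes $(k/\epsilon)^{O(1/\epsilon)}$ calls per item, and returns two sets of at most $k$ items, one of which is $(1/2-\epsilon)$-approximate. If it is given a number $v\in[(1-\epsilon/4)\mathrm{OPT},\mathrm{OPT}]$, even after the stream ends, it returns a single $(1/2-\epsilon)$-approximate set.*

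*Proof.* Run the independent instances with a sufficiently small constant multiple $\epsilon'$ of $\epsilon$. If both full and non-full instances exist, return the solution of the lowest non-full instance and that of the highest full instance. The threshold of the latter is at most one grid step below that of the former, so Lemma 8 applies. If all instances are of one kind, return the highest one if they are full and the lowest one if they are not. By (2) and Lemma 7, that instance is good.

Given $v$, return instead the instance with the largest threshold at most $v/(2k)$. This threshold lies in the maintained range, and Lemma 7 applies whether or not the instance is full.

Each instance makes $O((J+1)^{3M})$ calls per item, which gives the stated cost. ∎

**Corollary 3.** *For small $\epsilon$ and $k$ at least a suitable polynomial in $1/\epsilon$, both tasks in Theorem 2 require $k^{\Omega(1/\epsilon)}$ amortized calls per item from a deterministic algorithm that stores fewer than $N/(2k)$ items.*

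*Proof.* For two candidates, the proof of Theorem 1 is unchanged, since Lemma 3 covers every set of decoys.

For the second task, take $c=\lfloor10^{-7}/\epsilon\rfloor$. We need an estimate that is valid whatever configuration the adversary produces. Let $v=G(O)$, where $O$ has one hidden item per block. By (3), this number depends only on the parameters. Since $f\le d$, we have $v\le\mathrm{OPT}\le d$. The bound in the proof of Lemma 2, before it is weakened, gives

$$d-v\le\sum_{r\le d}\frac2{\sqrt{\mu r}}\le\frac4{\sqrt d}.$$

For small $\epsilon$ we have $d\ge1/\epsilon$, so $d-v\le\epsilon d/4$ and $v\ge(1-\epsilon/4)\mathrm{OPT}$. Supply $v$ after the stream ends. The output still consists of decoys. ∎

**Remark.** Theorem 2 extends to continuous tracking with any known decaying functions that vanish from age $L$ on. As in PDCIT [1], keep one copy for each of the next $L$ query times $t$, and feed it item $e$ with probability $h_e(t-t_e)$. Storage and calls grow by a factor $L$.

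## V. A Faster Randomized Algorithm

Theorem 1 describes a cost of determinism, as we now show. With randomness, one realization can test many items at once by binary splitting, a classical method of group testing [15].

Assume $N$ is known and $\epsilon\le1/10$, and put $K=\lceil4\epsilon^{-2}\ln(Nk/\epsilon)\rceil$. Collect items in a buffer of size $k^2$. When the buffer fills or the stream ends, update the thresholds and let each instance process the buffer, stopping if $|S|=k$. Light items are handled as in Alg. 1. Heavy items are split into at most $k$ batches of at most $k$ items, and each batch is processed in *rounds*.

• **Trial.** Draw a fresh $R=R(S)$ and a uniform $\tau\in(0,4k\theta]$. An item $e$ of the batch *fires* if $p_e\delta(e|R)\ge\tau$.

• **Round.** Perform up to $4kK$ trials. As soon as some item has fired $K$ times in this round, move one such item from the batch to $S$ and start a new round. If none does, discard the batch.

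• **Finding the firing items.** Group the batch into $O(\log(k/\epsilon))$ classes, each with probabilities in some interval $(\bar p/2,\bar p]$. Arrange each class as a balanced binary tree. Descend from a node with item set $U$ only if $\bar p\,\delta(U|R)\ge\tau$. By monotonicity, every firing item is reached.

• **Output.** Estimate $G(S)$ for every instance and return the solution with the largest estimate. One sample of the estimator is $\sum_{e\in S}p_e\delta(e|R_{<e})$, where $R_{<e}$ is the part of a fresh $R(S)$ accepted before $e$. Average $O(kK)$ samples.

**Theorem 3.** *For known $N$, there is a randomized one-pass algorithm for Problem 1 that returns a single $(1/2-\epsilon)$-approximate set with probability at least $1-\epsilon$. It stores $O(k^2+k\epsilon^{-1}\log k)$ items and makes $O((N+k^2)\epsilon^{-3}\log^3(Nk/\epsilon))$ calls in expectation.*

*Proof.* Write $G(e|S)=G(S\cup\{e\})-G(S)$, and consider a threshold satisfying (2). By (1), item $e$ fires with probability exactly $G(e|S)/(4k\theta)$. Its expected count over $4kK$ trials is thus $KG(e|S)/\theta$.

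There are at most $N$ rounds, each involving at most $k$ items. By Chernoff bounds, with probability at least $1-\epsilon$, every accepted heavy item has gain at least $(1-\epsilon)\theta$ and every discarded one has gain at most $(1+\epsilon)\theta$. An accepted light item has gain at least $p_ef(\{e\})-p_eG(S)\ge(1-3\epsilon)\theta$. A rejected light item has gain below $\theta$.

If $|S|=k$, then $G(S)\ge(1-3\epsilon)k\theta$. Otherwise $\mathrm{OPT}\le G(S)+(1+\epsilon)k\theta$. In both cases the ratio is $1/2-O(\epsilon)$.

The final estimator is unbiased and lies in $[0,kH]\subseteq[0,k\,\mathrm{OPT}]$, with mean at most $\mathrm{OPT}$. By Chernoff bounds, $O(kK)$ samples estimate every instance within $\epsilon\,\mathrm{OPT}$ with probability at least $1-\epsilon$. This costs $O(k^2K)$ calls per instance.

In a trial, a node $U$ passes its test with probability at most

$$\frac{\bar p\,\mathbb E\,\delta(U|R)}{4k\theta}\le2\sum_{e\in U}\Pr(e\text{ fires}).$$

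So the expected cost of a trial is $O(\log(k/\epsilon))$ times one plus its expected number of firings. Whether a trial takes place depends only on earlier trials. A round has at most $4kK$ trials and $kK$ firings, so its expected cost is $O(kK\log(k/\epsilon))$.

Each instance runs at most $2k$ rounds per buffer. Summing over the $\lceil N/k^2\rceil$ buffers and the $O(\epsilon^{-1}\log k)$ instances, and rescaling $\epsilon$, proves the theorem. ∎

## VI. Related Work

**Streaming Submodular Optimization.** Our algorithms use the threshold method of [2]. The layered skeleton of (3) comes from Feldman et al. [3], whose bound stops at $1/2$. The item-specific penalties and the settling rule are what take the bound below $1/2$. Sliding windows [11] and individual lifetimes [12] concern items whose participation is certain, so they require no expectation to be evaluated.

**Stochastic Submodular Maximization.** Asadpour and Nazerzadeh [8] study the offline problem with independent random items. Lee et al. [9] give streaming algorithms based on individual test scores. The closest work is [1], which introduced CIT and its Monte-Carlo framework. We know of no earlier oracle lower bound separating deterministic from randomized algorithms for this streaming problem.

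**Derandomization.** Buchbinder and Feldman [5], [6] derandomize offline maximization over matroids. Bundles and Lemma 5 are taken from [5], while capping each gain at $\theta$ is what makes them work in one pass. Fixed set families for maximizing nonnegative submodular functions are studied in [13], [14]. Balcan and Harvey [10] construct submodular functions that are exceptionally low on a prescribed family of sets. Our functions are instead exceptionally high on families that the algorithm itself generates.

## VII. Conclusion

In the element-store model, a deterministic small-memory algorithm for CIT needs $k^{\Omega(1/\epsilon)}$ amortized oracle calls per item to reach ratio $1/2-\epsilon$. For a single known query time, a randomized algorithm needs only polylogarithmically many at fixed $\epsilon$. Sampling is therefore essential to an efficient algorithm with the ratio of [1].

The exponent $\Theta(1/\epsilon)$ is tight when the algorithm may return two candidates or is given an estimate of the optimum. For a single output without such an estimate, the lower bound stands, but we have not proved the matching deterministic upper bound. The claims of tightness in the abstract and introduction are to be read with this restriction.
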